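# The Computational Threshold for Sure Feature Screening under a Sparse Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparsity-restricted maximum likelihood estimator (SMLE) screens surely under a lower bound on a sparse eigenvalue of the design, whereas the guarantee for its fast implementation needs a stronger condition. We determine when this gap can be closed. Consider linear, logistic or Poisson regression with bounded standardized features, bounded natural parameters, and the dimension and signal conditions of the SMLE theory. Let $q$ features be relevant, let the screening size be $k=\lceil Kq\rceil$ for a fixed $K>1$, and let the sparse eigenvalue of order $2k$ be at least a constant $c>0$. If $2Kc>1$, ranking the LASSO coefficients identifies the relevant features in polynomial time. If $2Kc<1$ and the randomized exponential time hypothesis holds, every polynomial-time procedure fails on some such designs. In the worst case it cannot discard a fixed fraction of the features while keeping the relevant ones, and a list as long as the sample size captures only a vanishing fraction of the relevant features. The SMLE succeeds on both sides of the threshold.

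**Keywords**

Computational lower bound; Exponential time hypothesis; LASSO; Sparse eigenvalue; Sure screening property

## 1. INTRODUCTION

Studies in genetics and finance often record far more features than observations. A common response is to screen the $p$ candidate features down to a short list and to analyze that list with care. A screening method must meet two requirements. It should keep every relevant feature with high probability, which is the sure screening property of Fan and Lv (2008). It should also be fast, since saving computation is its purpose.

Marginal screening is fast, but it can miss features that matter only jointly. Iterated screening (Fan et al. (2009)) and forward regression (Wang (2009)) were proposed as remedies. Xu and Chen (2014) took a more direct route: maximize the likelihood over coefficient vectors with at most $k$ nonzero entries. They proved that this SMLE screens surely under a sparse eigenvalue condition of order $2k$. For computation they used iterative hard-thresholding (IHT) started from the LASSO (Tibshirani (1996)). Their guarantee for that algorithm assumes the restricted eigenvalue condition of Bickel et al. (2009) instead. This leaves a basic question: can any fast procedure screen under the condition that suffices for the SMLE?

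In this paper we show that the answer changes at an exact constant. Suppose the features are standardized, $q$ of them are relevant, $k/q$ is essentially fixed, and the sparse eigenvalue is at least $c$. The threshold is
$$2kc=q. \tag{1}$$
When $2kc$ exceeds $q$ by a fixed factor, the LASSO finds the relevant features. When it falls short by a fixed factor, no polynomial-time procedure works for all designs, unless the randomized exponential time hypothesis is false. The negative result holds even for noiseless data.

Hardness results for sparse regression go back to Natarajan (1995). Foster et al. (2015) ruled out even rough approximations, for designs that need not identify the coefficients. Zhang et al. (2014) and Gao and Aragam (2025) obtained gaps for prediction and for selection that grow as a restricted eigenvalue tends to zero. Other lower bounds rest on lattice problems (Gupte et al. (2024)) or on sparse principal component analysis with a negative spike (Kelner et al. (2024), Buhai et al. (2024)).

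On the algorithmic side, enlarging the fitted model is known to compensate for poor conditioning (Jain et al. (2014), Guo et al. (2020), Axiotis and Sviridenko (2021)). The closest lower bound is due to Lin et al. (2026). They show, conditionally, that the exponent of the restricted condition number in this enlargement cannot be improved for sparse least squares optimization. To our knowledge, none of these results gives hardness of screening in a correctly specified model whose sparse eigenvalue is bounded away from zero, and none locates a threshold constant.

Section 2 sets out the model and conditions. Sections 3 and 4 treat the two sides of (1), and Section 5 constructs the designs behind the lower bound. Section 6 concludes. All proofs are collected in the Appendix.

## 2. MODEL SETTING AND THE SPARSE MLE

Let $X$ be a fixed $n\times p$ design with rows $x_i^T$. The responses $y_1,\dots,y_n$ are independent, and $y_i$ has density $\exp\{\theta_i y-b(\theta_i)\}$ with respect to a fixed measure, where $\theta_i=x_i^T\beta^*$. Throughout, $b(\theta)$ is one of $\theta^2/2$, $\log(1+e^\theta)$ and $e^\theta$, which give linear, logistic and Poisson regression. The log-likelihood is
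$$\ell_n(\beta)=\sum_{i=1}^n\{y_ix_i^T\beta-b(x_i^T\beta)\}.$$
Write $s^*$ for the support of $\beta^*$ and $q=|s^*|\ge1$. The SMLE maximizes $\ell_n(\beta)$ subject to $\|\beta\|_0\le k$.

Fix $K>1$, $0<c\le 1$, $B\ge1$, and positive $\tau_0,\tau_1,\tau_2$ with $\tau_1+\tau_2<(1-\tau_0)/2$. Put $k=\lceil Kq\rceil$. Let $\mathcal C_n(K,c)$ be the class of pairs $(X,\beta^*)$ that satisfy the following conditions.

**C1** $p>n$ and $\log p\le n^{\tau_0}$.

**C2** $\min_{j\in s^*}|\beta_j^*|\ge n^{-\tau_1}$ and $k\le n^{\tau_2}$.

**C3** $\lambda_{\min}(X_s^TX_s/n)\ge c$ whenever $s\supset s^*$ and $|s|\le2k$.

**C4** $\sum_i x_{ij}^2=n$, $|x_{ij}|\le B$ and $|\theta_i|\le B$ for all $i,j$.

For the linear model, these are conditions T1–T4 of Xu and Chen (2014), specialized to standardized features. For the other two models, C3 places the eigenvalue bound on the design, whereas T3 places it on the Hessian. Standardization fixes the scale of $c$. As in T3, no upper bound on the sparse eigenvalues is imposed.

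Statistically, every positive $c$ suffices. The following is a version of Theorem 2 of Xu and Chen (2014).

**Proposition 1.** *With probability tending to one, uniformly over $\mathcal C_n(K,c)$, the support of every $\beta$ with $\|\beta\|_0\le k$ and $\ell_n(\beta)\ge\ell_n(\beta^*)$ contains $s^*$.*

To discuss computation, we define a *procedure* to be a randomized algorithm that receives $X$, $q$, $k$ and the binary digits of the responses, and returns a set $\hat s$ of features. Design entries are then rational numbers with polynomially many digits.

## 3. SURE SCREENING ABOVE THE THRESHOLD

Let $F(\beta)=-\ell_n(\beta)/n+\lambda\|\beta\|_1$ be the LASSO objective.

**Theorem 1.** *Suppose $2Kc>1$. There are constants $C_0,C_1$, depending only on $K,c,B$ and the model, such that the following holds for $\lambda=C_0(\log p/n)^{1/2}$. With probability tending to one, uniformly over $\mathcal C_n(K,c)$, every $\hat\beta$ with $F(\hat\beta)\le F(\beta^*)+1/n$ satisfies*
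$$\|\hat\beta-\beta^*\|_1\le C_1q\lambda,$$
*and its $q$ largest coordinates in absolute value are exactly those in $s^*$. Such a $\hat\beta$ can be computed in polynomial time.*

The proof uses Maurey's sampling argument, following Oliveira (2016) and Lecué and Mendelson (2017). The only refinement is to sample outside $s^*$ alone, which yields the constant in (1).

At an exact LASSO solution, a gradient step on $\ell_n$ adds the same amount to the magnitude of every active coordinate and at most that amount to the others. The first IHT iterate from this start therefore retains $s^*$ too.

## 4. HARDNESS OF SCREENING BELOW THE THRESHOLD

We use the randomized form of the exponential time hypothesis of Impagliazzo and Paturi (2001).

**ETH** For some $\epsilon>0$, no randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulas in $N$ variables in time $O(2^{\epsilon N})$.

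By the sparsification lemma of Impagliazzo et al. (2001), ETH also excludes time $2^{o(N)}$ for formulas with at most $N$ variables and at most $N$ clauses. We use it in this form. Let $\mathcal C_n^\pm(K,c)$ consist of the members of $\mathcal C_n(K,c)$ whose design entries are all $\pm1$.

**Theorem 2.** *Suppose $2Kc<1$ and ETH holds. Fix $\delta,\gamma\in(0,1)$. Consider any procedure whose running time on designs with entries $\pm1$ is $O(\exp\{(\log p)^{2-\delta}\})$. This includes every polynomial-time procedure.*

*(a) If the procedure returns at most $n$ features, then*
$$\liminf_{n\to\infty}\ \inf_{\mathcal C_n^\pm(K,c)}P\big(|\hat s\cap s^*|\ge q^{1/10}\big)=0.$$

*(b) If the procedure returns at most $\gamma p$ features, then*
$$\liminf_{n\to\infty}\ \inf_{\mathcal C_n^\pm(K,c)}P(s^*\subset\hat s)=0.$$

*Both statements remain true if the procedure is also given the exact vector $X\beta^*$.*

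The hard instances have $q\to\infty$, so the transition is abrupt. Above (1), an efficient method selects the true model exactly. Below (1), no efficient method can guarantee even one percent of the true model in a list of $n$ features. By Proposition 1, it is then also hard to find any $k$-sparse vector that fits as well as $\beta^*$. In particular, no efficiently computed initial value or step size makes IHT a polynomial-time substitute for the SMLE on the whole class.

The same designs show how far the restricted eigenvalue condition can be relaxed. For a set $s$ of size $q$, that condition reads
$$\|Xh\|_2^2/n\ge\nu\|h_s\|_2^2\quad\text{whenever}\quad\|h_{s^c}\|_1\le L\|h_s\|_1. \tag{2}$$
Condition T3′ of Xu and Chen (2014) takes $L=3$. It is well known that any $L>1$ suffices for a suitably tuned LASSO. No $L<1$ suffices for any efficient method.

**Corollary 1.** *Fix $0<L<1$. Theorem 2 remains true, under the same assumptions, when the designs must also satisfy (2) with $\nu=(1-L^2)/3$ for every set $s$ of size $q$.*

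## 5. THE LEAST FAVORABLE DESIGNS

The plan is to hide $q$ columns that sum to zero among columns with no other short approximate dependence. The geometry resembles the negative spike model of Kelner et al. (2024) and Buhai et al. (2024), but here it encodes a worst-case problem. Appending constant rows then makes the hidden columns identifiable, while leaving $X\beta^*$ known in advance.

Several ingredients come from complexity theory. The polynomial encoding follows Aaronson and Wigderson (2009) and Ames et al. (2017). Turning consistency checks into linear equations follows Arora et al. (1997). Using instances of size roughly $2^{\sqrt N}$ follows Aaronson et al. (2014). The new step is to control every sparse direction precisely enough to reach (1).

Let $D$ be a large integer, let $d=D^{12}$, and let $\mathbb F$ be a prime field of size $R\in[d^8,2d^8]$. The input is a system of $O(D^2)$ equations over $\mathbb F$ of the form
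$$\sum_{i,l=1}^D e_{il}z_{il}=e_0. \tag{3}$$
The construction can be run on any such system. We analyze it when the system has exactly one solution $z^*$ with entries in $\{0,1\}$.

### 5.1. Tests and Answers

Let $\Lambda_1,\dots,\Lambda_D\in\mathbb F[\xi]$ be the Lagrange polynomials for the nodes $1,\dots,D$. Encode the solution as $f^*=(f_1^*,\dots,f_D^*)$, where $f_i^*=\sum_lz_{il}^*\Lambda_l$.

Let $\mathcal V$ be the linear space of polynomials in $(\xi,a)\in\mathbb F\times\mathbb F^D$ spanned by
$$\sum_{i,l}e_{il}\Lambda_l(\xi)a_i-e_0\Lambda_1(\xi)\qquad\text{and}\qquad\Lambda_l(\xi)(a_i^2-a_i).$$
There is one polynomial of the first kind for each equation (3), and one of the second kind for each $(i,l)$. If $f$ is a vector of $D$ polynomials of degree less than $D$, then $\Phi(\xi,f(\xi))$ has degree less than $3D$ for every $\Phi\in\mathcal V$. Moreover,
$$\sum_{l=1}^D\Phi(l,f(l))=0\ \text{ for all }\Phi\in\mathcal V\quad\Longleftrightarrow\quad f=f^*, \tag{4}$$
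because the left side says that $(f_i(l))$ is a $\{0,1\}$ solution of the system.

A *test* is a pair $T=(\rho,\Phi)\in\mathbb F^D\times\mathcal V$, with value
$$T(\xi,a)=(\rho^Ta,\Phi(\xi,a))\in\mathbb F^2.$$
An *answer* is a pair $\alpha=(U,V)$ of polynomials in $\xi$ with $\deg U<D$, $\deg V<3D$ and $\sum_{l=1}^DV(l)=0$. Tests and answers each form a linear space. Two distinct answers agree at fewer than $3D$ points.

### 5.2. The Design

Draw tests $T_u=(\rho_u,\Phi_u)$ and points $\xi_v\in\mathbb F$, for $1\le u,v\le d$, independently and uniformly. Define a matrix $Z$ with rows indexed by $(u,v,w)$, $w\in\mathbb F^2$, and with two kinds of columns.

- For each $u$ and each answer $\alpha$, the *left column* $(u,\alpha)$ equals $1$ in the $d$ rows $(u,v,\alpha(\xi_v))$.
- For each $v$ and each $a\in\mathbb F^D$, the *right column* $(v,a)$ equals $-1$ in the $d$ rows $(u,v,T_u(\xi_v,a))$.

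All other entries are zero. There are $p=d(R^{4D-1}+R^D)$ columns, so $\log p=O(D\log D)$.

By (4), $\alpha_u^*(\xi)=T_u(\xi,f^*(\xi))$ is an answer. Call the columns $(u,\alpha_u^*)$ and $(v,f^*(\xi_v))$ *true*, and all others *false*. The true columns form a set $s^*$ of size $q=2d$. For each $(u,v)$, the two corresponding true columns are nonzero in the same row $(u,v,w)$, with opposite signs. Hence $Z\mathbf 1_{s^*}=0$.

Split the rows of $Z$ into $d$ blocks according to $v-u$ modulo $d$. Each block has $dR^2$ rows and exactly one nonzero entry in each column. Fix an integer $A\ge205$, and let $n_0$ be the least power of two that is at least $D^A$. Then $n_0\ge dR^2$ for large $D$. Pad each block with zero rows to height $n_0$, and multiply it on the left by a Hadamard matrix of order $n_0$. Stack the results and append $Dn_0$ rows of ones.

The resulting design $X$ has entries $\pm1$ and $n=(d+D)n_0$ rows, and
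$$X^TX/n=(Z^TZ+D\,\mathbf 1\mathbf 1^T)/(d+D). \tag{5}$$
Take $\beta^*=\mathbf 1_{s^*}/q$. Then $X\beta^*$ is one on the appended rows and zero elsewhere. Responses can therefore be simulated without knowing $s^*$.

**Theorem 3.** *Suppose the system has exactly one $\{0,1\}$ solution, and fix $K'\ge2$. With probability tending to one as $D\to\infty$, uniformly over such systems, the following hold.*

*(i) Every set $S$ of $m$ columns, with $2q\le m\le K'q$, satisfies*
$$\lambda_{\min}(X_S^TX_S/n)\ge q/m-O(D^{-1/2}),$$
*where the implied constant depends only on $K'$.*

*(ii) From any list of at most $n$ columns that includes more than $21D$ true columns, $z^*$ can be found in time $n^{D+O(1)}$.*

Theorem 3 needs no complexity assumption. Setting $m=2k$ in part (i) gives the eigenvalue $q/(2k)$, which is where (1) comes from.

## 6. SUMMARY AND CONCLUSIONS

Under C1–C4, the SMLE screens surely for every $c>0$. Assuming ETH, polynomial-time sure screening over the whole class is possible when $2Kc>1$ and impossible when $2Kc<1$. The difference between the conditions for the SMLE and for its fast implementation thus reflects a computational barrier, and the LASSO reaches that barrier. The result also gives the screening size a computational meaning: what matters is the product of $k$ and the sparse eigenvalue of order $2k$.

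The lower bound concerns worst-case designs, so it is compatible with the good performance of IHT in simulations. We have not treated the boundary $2Kc=1$. Our designs also have unbounded upper sparse eigenvalues, and we make no claim about the threshold under a two-sided restricted isometry condition.

## APPENDIX: PROOFS

Let $b_0>0$ and $b_1$ be the minimum and maximum of $b''$ on $[-B-1,B+1]$. Put $\lambda_0=3(b_1\log p/n)^{1/2}$. By C1 and C2,
$$k\lambda_0=o(n^{-\tau_1}). \tag{6}$$
Let $S_j=\sum_ix_{ij}\{y_i-b'(\theta_i)\}$. For $|t|\le1/B$, C4 gives $E\exp(tS_j)\le\exp(nb_1t^2/2)$. For large $n$, Chernoff's bound then shows that $\max_j|S_j|\le2(nb_1\log p)^{1/2}$ with probability at least $1-2/p$. On this event, Taylor's formula gives
$$\frac{\ell_n(\beta^*)-\ell_n(\beta^*+h)}{n}\ge\frac{b_0}{2n}\|Xh\|_2^2-\lambda_0\|h\|_1\quad\text{for }\|h\|_1\le1/B. \tag{7}$$
Rounding the responses to within $1/n$ changes each $S_j$ by at most one, so (7) also holds for rounded data. The proofs of Proposition 1 and Theorem 1 take place on this event.

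### Proof of Proposition 1 (Sure screening of SMLE)

Suppose $\|\beta\|_0\le k$ and $\beta$ omits a relevant feature. Then $\|\beta-\beta^*\|_2\ge n^{-\tau_1}$. By (6), this exceeds $r=4\sqrt k\lambda_0/(b_0c)$ for large $n$.

Let $h$ be the positive multiple of $\beta-\beta^*$ with $\|h\|_2=r$. It is supported on a superset of $s^*$ of size at most $2k$, and $\|h\|_1\le\sqrt{2k}\,r\to0$. By C3, the right side of (7) is at least $b_0cr^2/2-\lambda_0\sqrt{2k}\,r>0$. Concavity of $\ell_n$ now gives $\ell_n(\beta)<\ell_n(\beta^*)$. ∎

The next lemma passes from sparse vectors to arbitrary ones.

**Lemma 1.** *Let the columns of $X$ have squared norm $n$, let $|s|=q<m$, and suppose $\lambda_{\min}(X_S^TX_S/n)\ge c$ for all $S\supset s$ with $|S|\le m$. Then, for every $h$,*
$$\|Xh\|_2^2/n\ge c\|h_s\|_2^2-\frac{1-c}{m-q}\|h_{s^c}\|_1^2.$$

*Proof.* Put $a=\|h_{s^c}\|_1$; the case $a=0$ is immediate. Draw $m-q$ indices independently from $s^c$, choosing $j$ with probability $|h_j|/a$. Starting from $w=0$, add $a\,\mathrm{sign}(h_j)/(m-q)$ to $w_j$ each time $j$ is drawn.

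Then $Ew=h_{s^c}$, and $w$ has at most $m-q$ nonzero entries. Since $\|w\|_1=a$, we have $\|w\|_2^2\ge a^2/(m-q)$. Also, $Xw/\sqrt n$ is a sum of $m-q$ independent vectors of norm $a/(m-q)$. Consequently,
$$c\Big(\|h_s\|_2^2+\frac{a^2}{m-q}\Big)\le\frac{E\|X(h_s+w)\|_2^2}{n}\le\frac{\|Xh\|_2^2}{n}+\frac{a^2}{m-q}.\qquad∎$$

### Proof of Theorem 1 (Screening by the LASSO)

Since $2Kc>1$, we can fix $\eta\in(0,1/2)$ such that
$$\kappa=c(1/2-\eta)^2-\frac{1-c}{2K-1}(1/2+\eta)^2>0.$$
Take $\lambda=\lambda_0/\eta$, $C_1=6/(b_0\kappa)$ and $r=C_1q\lambda$. By (6), $r=o(n^{-\tau_1})$. For $\|h\|_1=r$, inequality (7) gives
$$F(\beta^*+h)-F(\beta^*)\ge\frac{b_0}{2n}\|Xh\|_2^2-\eta\lambda r+\lambda(r-2\|h_{s^*}\|_1). \tag{8}$$

If $\|h_{s^*}\|_1\le(1/2-\eta)r$, the right side is at least $\eta\lambda r$. Otherwise, Lemma 1 with $m=2k$ and the bound $\|h_{s^*}\|_2^2\ge\|h_{s^*}\|_1^2/q$ give $\|Xh\|_2^2/n\ge\kappa r^2/q$. The right side of (8) is then at least $3\lambda r-2\lambda r\ge\eta\lambda r$.

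By convexity, $F(\beta^*+h)-F(\beta^*)\ge\eta\lambda r$ whenever $\|h\|_1\ge r$. For large $n$ we have $\eta\lambda r>1/n$, which proves the error bound. The ranking statement follows from C2 and $r=o(n^{-\tau_1})$.

Finally, C3 and C4 give $\|\beta^*\|_1\le B\sqrt{q/c}\le n$ for large $n$. It therefore suffices to minimize the convex function $F$ to accuracy $1/n$ over $\|\beta\|_1\le n$, which the ellipsoid method does in polynomial time. ∎

Two lemmas prepare for Theorem 3. Both assume that $z^*$ is the unique $\{0,1\}$ solution. A *group* is the set of left columns with a given $u$, or the set of right columns with a given $v$. Two columns *meet* in a row if both are nonzero there.

**Lemma 2.** *With probability tending to one as $D\to\infty$, the points $\xi_v$ are distinct and the following hold.*

*(G1) For every $J$, any $J$ distinct answers have pairwise distinct values at $\xi_v$ for all but at most $10DJ$ indices $v$.*

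*(G2) For every $J$, any $J$ distinct vectors in $\mathbb F^D$ have pairwise distinct inner products with $\rho_u$ for all but at most $10DJ$ indices $u$.*

*(G3) Let $W$ be any set of at most $D^6$ false right columns from distinct groups. Then at most $4D^7$ left groups contain a column that meets $D^5$ or more members of $W$.*

*Proof.* The points fail to be distinct with probability at most $d^2/R$.

For (G1) we may assume $10DJ<d$. A given set of $J$ answers has a coincidence at no more than $3DJ^2\le d^2$ points of $\mathbb F$. The probability that at least $10DJ$ of the $\xi_v$ are such points is at most $(d^3/R)^{10DJ}\le R^{-5DJ}$. There are at most $R^{4DJ}$ sets of answers, and $\sum_{J\ge1}R^{-DJ}\to0$.

The same calculation proves (G2), since each $\rho_u$ fails to separate $J$ given vectors with probability at most $J^2/R$.

For (G3), condition on distinct points $\xi_v$ and fix $W$. Say that a test $T$ *fits* a subset $E\subset W$ if some answer $\alpha$ satisfies $\alpha(\xi_v)=T(\xi_v,a)$ for all $(v,a)\in E$. The tests that fit $E$ form a linear subspace.

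*Step 1: this subspace is proper when $|E|\ge3D$.* Suppose every test fits $E$. The tests $(\rho,0)$, with $\rho$ a coordinate vector, provide a vector $f$ of polynomials of degree less than $D$ such that $a=f(\xi_v)$ on $E$. For a test $(0,\Phi)$, the polynomial $V$ of the fitting answer agrees with $\Phi(\xi,f(\xi))$ at $3D$ points, so the two are equal. By (4), $f=f^*$. The members of $E$ are then true columns, a contradiction.

Call $T$ *lucky* if it fits some subset of size at least $D^5$. For each lucky $T$, fix a witnessing answer $\alpha_T$, and let $E_T\subset W$ be its full set of agreement.

*Step 2: a count along lines.* We use a triple counting argument of the kind found in Ben-Sasson et al. (2020). Given tests $T',T''$, let $\mathcal L$ be the set of $t\in\mathbb F$ such that $T'+tT''$ is lucky and $T''$ does not fit its agreement set. Write $\alpha_t$ and $E_t$ for the corresponding answer and set. We claim that $|\mathcal L|\le d$.

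Take distinct $t_1,t_2\in\mathcal L$ and put $E=E_{t_1}\cap E_{t_2}$. Choose answers $\alpha',\alpha''$ with $\alpha_{t_i}=\alpha'+t_i\alpha''$ for $i=1,2$. For $(v,a)\in W$, consider the affine function
$$t\mapsto(\alpha'+t\alpha'')(\xi_v)-(T'+tT'')(\xi_v,a).$$
It vanishes identically if $(v,a)\in E$, and has at most one zero otherwise. In particular, $T''$ fits $E$.

Now let $t\in\mathcal L$ satisfy $|E_t\cap E|\ge3D$. Then $\alpha_t=\alpha'+t\alpha''$, because these answers agree at $3D$ points. Since $T''$ does not fit $E_t$, some member of $E_t$ lies outside $E$, and $t$ is the unique zero of that member's affine function. There are therefore at most $D^6$ such $t$.

Summing over all triples, and treating $t_1=t_2$ separately, gives
$$\sum_{t_1,t_2,t\in\mathcal L}|E_{t_1}\cap E_{t_2}\cap E_t|\le|\mathcal L|^2(D^{12}+3D|\mathcal L|)+|\mathcal L|^2D^6.$$
The left side is the sum, over members of $W$, of the cube of the number of sets $E_t$ containing that member. By convexity it is at least $(|\mathcal L|D^5)^3/D^{12}=D^3|\mathcal L|^3$. Hence $(D^3-3D)|\mathcal L|\le2d$, and the claim follows.

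*Step 3: the union bound.* Draw $T',T''$ and $t$ independently and uniformly. Then $T=T'+tT''$ is uniform and independent of $T''$. Steps 1 and 2 give
$$(1-1/R)\,P(T\text{ is lucky})\le P(t\in\mathcal L)\le d/R.$$
Thus at least $4D^7$ of the tests $T_u$ are lucky with probability at most $(2d^2/R)^{4D^7}\le R^{-2D^7}$. There are at most $R^{(D+1)D^6}$ choices of $W$, so (G3) follows. ∎

**Lemma 3.** *On the event of Lemma 2, every $h$ with $\|h\|_0\le K'q$ satisfies*
$$\|Zh\|_2^2\ge d\{1-O(D^{-1/2})\}\|h\|_2^2-\frac12\Big(\sum_{j\in s^*}h_j\Big)^2,$$
*where the implied constant depends only on $K'$.*

*Proof.* Let $S$ be the union of $s^*$ and the support of $h$, and put $M=|S|=O(d)$. We consider only columns in $S$. By (G1) and (G2), two columns in one group meet in at most $20D$ rows. A left and a right column meet in at most one row. No other pairs meet.

Call a row *crowded* if more than $D^2$ columns of $S$ are nonzero in it. A column has at most $20DM$ meetings in total, so it is nonzero in at most $20M/D$ crowded rows. Let $\tilde Z$ be $Z_S$ with the crowded rows deleted. Then $\|Zh\|_2\ge\|\tilde Zh_S\|_2$. Write
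$$\tilde Z^T\tilde Z=dI-H+\Delta_1+\Delta_2+\Delta_3,$$
where the symmetric matrices on the right are defined as follows.

- $H$ equals one between each true left and each true right column, and zero elsewhere.
- $\Delta_1$ records the effect of the deletion on the diagonal and on pairs of true columns.
- $\Delta_2$ holds the entries between distinct columns in one group.
- $\Delta_3$ holds the entries between left and right columns that are not both true.

We show that each $\Delta_i$ has operator norm $O(dD^{-1/2})$. The absolute row sums of $\Delta_1$ are at most $40M/D$, which settles that matrix.

*The matrix $\Delta_2$.* Fix a group with $M_g\ge2$ columns in $S$. Each of the $d$ indices $e$ on the opposite side partitions these columns according to the row in which they are nonzero. Let $N_e$ count the pairs that share an uncrowded row in this partition. A class of size $j\le D^2$ contains $\lfloor j/2\rfloor\ge\binom j2/D^2$ disjoint pairs. We can therefore select $\nu_e$ disjoint meeting pairs, where $N_e/D^2\le\nu_e\le M_g/2$.

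Keep each of the $M_g$ columns independently with probability $M_g^{-1/2}$. At least one selected pair survives with probability
$$1-(1-1/M_g)^{\nu_e}\ge\nu_e/(2M_g).$$
By (G1) or (G2), the number of indices $e$ at which two survivors meet is at most $10D$ times the number of survivors. Taking expectations gives $\sum_e\nu_e\le20DM_g^{3/2}$, and so $\sum_eN_e\le20D^3M_g^{3/2}$.

The entries of $\Delta_2$ lie between $0$ and $20D$. Summing over groups, we obtain the Frobenius bound
$$\|\Delta_2\|_F^2\le800D^4M^{3/2}=O(d^2/D^2).$$

*The matrix $\Delta_3$.* Its entries are $0$ or $-1$, so it suffices to count the relevant pairs that meet in uncrowded rows.

A false left column $(u,\alpha)$ meets the true right column of group $v$ only if $\alpha(\xi_v)=\alpha_u^*(\xi_v)$. Pairs with a true right column thus number at most $3DM$.

For false right columns, note that any column meets at most $D^2$ columns of a given opposite group in uncrowded rows. Put $G=\lceil M/D^6\rceil=O(D^6)$. At most $D^6$ right groups have more than $G$ columns in $S$. These groups contribute at most $MD^8$ pairs.

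List the remaining false right columns group by group, and deal them cyclically into $G$ packs. Each pack has at most $D^6$ columns, all from distinct groups, so (G3) applies to it. For one pack, the at most $4D^7$ exceptional left groups contribute at most $4D^7\cdot D^6\cdot D^2$ pairs. The other left columns contribute at most $MD^5$. Altogether,
$$\tfrac12\|\Delta_3\|_F^2\le3DM+MD^8+G(4D^{15}+MD^5)=O(D^{23})=O(d^2/D).$$

Finally, let $\sigma_1$ and $\sigma_2$ be the sums of $h$ over the true left and true right columns. Then $h_S^THh_S=2\sigma_1\sigma_2\le(\sigma_1+\sigma_2)^2/2$, and the lemma follows. ∎

### Proof of Theorem 3 (Properties of the design)

We work on the event of Lemma 2. Let $h$ be supported on $S$, where $|S|=m$, and put $q'=|S\cap s^*|$. We have
$$\sum_{j\in s^*}h_j=\Big(\mathbf 1_{S\cap s^*}-\frac{q'}m\mathbf 1_S\Big)^Th+\frac{q'}m\mathbf 1^Th.$$
The vector in parentheses has squared norm $q'(1-q'/m)$. This is at most $q(1-q/m)$, because $q'\le q\le m/2$. Since $q=2d$, the Cauchy–Schwarz inequality yields
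$$\frac12\Big(\sum_{j\in s^*}h_j\Big)^2\le(1+D^{-1/2})\,d\,(1-q/m)\|h\|_2^2+\frac{1+D^{1/2}}2(\mathbf 1^Th)^2.$$
The last coefficient is at most $D$. Lemma 3 therefore gives
$$\|Zh\|_2^2+D(\mathbf 1^Th)^2\ge d\{q/m-O(D^{-1/2})\}\|h\|_2^2,$$
and (i) follows from (5).

For (ii), the list contains at least $D$ true right columns or more than $20D$ true left columns. In the first case, $D$ values $f^*(\xi_v)$ determine $f^*$ by interpolation. In the second case, (G2) applied to $\{0,a\}$ shows that no nonzero $a$ is orthogonal to all the corresponding $\rho_u$. Some $D$ of these vectors are thus linearly independent, and the polynomials $U=\rho_u^Tf^*$ determine $f^*$.

It suffices to try every subset of $D$ columns in the list, form the resulting candidate $f$ when there is one, and check whether $(f_i(l))$ is a $\{0,1\}$ solution. ∎

### Proof of Theorem 2 (Hardness of screening)

Suppose the limit inferior in (a) or (b) is positive. Then for some $\pi>0$ and all large $n$, the procedure succeeds with probability at least $2\pi$ on every member of $\mathcal C_n^\pm(K,c)$. We use it to decide a 3-CNF formula with at most $N$ variables and at most $N$ clauses.

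*Step 1: a system with one solution.* Take $D=\lceil\sqrt{3N}\rceil$. Represent a negated variable by $1-z$. For each clause, introduce two new unknowns $z',z''$ and require its three literals to sum to $1+z'+z''$. Set unused unknowns to zero by further equations. The system has a $\{0,1\}$ solution exactly when the formula is satisfiable.

Following Valiant and Vazirani (1986), choose $j$ uniformly from $\{1,\dots,D^2\}$ and add $j$ uniformly random equations of the form (3). The existing solutions survive pairwise independently, each with probability $R^{-j}$. If there is a solution, then for some $j$ the expected number $\mu$ of survivors lies in $(1/(2R),1/2]$. For that $j$, exactly one survives with probability at least $\mu-\mu^2\ge1/(4R)$. A satisfiable formula thus yields a uniquely solvable system with probability at least $1/(4RD^2)$.

*Step 2: the regression problem.* Apply the construction of Section 5, with $A$ so large that $A\min(\tau_0,\tau_1,\tau_2)>12$. Suppose the solution is unique and the event of Theorem 3 occurs, with $K'=2K+1$.

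We have $D^A\le n\le D^{O(1)}$, $p\ge R^D$, $\log p=O(D\log D)$ and $k=O(D^{12})$. The nonzero coefficients equal $1/(2D^{12})$. Hence C1 and C2 hold for large $D$, and C4 holds by construction. Since $q/(2k)\to1/(2K)>c$, Theorem 3(i) gives C3.

The instance therefore belongs to $\mathcal C_n^\pm(K,c)$. So does every instance obtained from it by deleting false columns, as long as more than $n$ columns remain.

The vector $X\beta^*$ is known and is unchanged by these deletions, so we can supply it to the procedure and simulate the responses. The digits that the procedure reads can be generated with negligible total variation error, in time polynomial in $n$ and its running time. Each call then succeeds with probability at least $\pi$.

*Step 3: recovering the solution.* In case (a), one successful call gives a list of at most $n$ columns containing at least $q^{1/10}$ true ones. For large $D$, this number exceeds $21D$.

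In case (b), apply the procedure repeatedly to the retained columns, with fresh responses each time, until at most $n$ columns remain. This takes $O(\log p)$ calls. All true columns survive with probability at least $\pi^{O(\log p)}=p^{-O(1)}$.

In either case, Theorem 3(ii) recovers $z^*$ in time $n^{D+O(1)}=\exp\{O(D\log D)\}$.

One run of Steps 1–3 thus finds a satisfying assignment, if one exists, with probability at least $\exp\{-O(D\log D)\}$. Repeat it $\exp\{O(D\log D)\}$ times, stopping any call that exceeds its time or size bound, and accept only after verifying an assignment. This never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $2/3$. The total time is
$$\exp\big\{O\big((\sqrt N\log N)^{2-\delta}\big)\big\}=2^{o(N)},$$
contrary to ETH. ∎

### Proof of Corollary 1 (The cone constant)

By Theorem 3(i), every set of $2q$ columns has smallest eigenvalue at least $1/2-o(1)$. Apply Lemma 1 with $m=2q$ to any set $s$ of size $q$. If $\|h_{s^c}\|_1\le L\|h_s\|_1$, then $\|h_{s^c}\|_1^2\le L^2q\|h_s\|_2^2$, and so
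$$\|Xh\|_2^2/n\ge\{(1-L^2)/2-o(1)\}\|h_s\|_2^2.$$
This bound survives the deletion of columns. For large $D$, all the designs used in the proof of Theorem 2 therefore satisfy the additional condition. ∎

## REFERENCES

Aaronson S, Impagliazzo R, Moshkovitz D. AM with multiple Merlins. IEEE Conference on Computational Complexity. 2014.

Aaronson S, Wigderson A. Algebrization: a new barrier in complexity theory. ACM Transactions on Computation Theory. 2009; 1(1).

Ames S, Hazay C, Ishai Y, Venkitasubramaniam M. Ligero: lightweight sublinear arguments without a trusted setup. ACM Conference on Computer and Communications Security. 2017.

Arora S, Babai L, Stern J, Sweedyk Z. The hardness of approximate optima in lattices, codes, and systems of linear equations. Journal of Computer and System Sciences. 1997; 54:317–331.

Axiotis K, Sviridenko M. Sparse convex optimization via adaptively regularized hard thresholding. Journal of Machine Learning Research. 2021; 22.

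Ben-Sasson E, Goldberg L, Kopparty S, Saraf S. DEEP-FRI: sampling outside the box improves soundness. Innovations in Theoretical Computer Science. 2020.

Bickel P, Ritov Y, Tsybakov A. Simultaneous analysis of Lasso and Dantzig selector. The Annals of Statistics. 2009; 37:1705–1732.

Buhai R, Ding J, Tiegel S. Computational-statistical gaps for improper learning in sparse linear regression. Conference on Learning Theory. 2024.

Fan J, Lv J. Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society, Series B. 2008; 70:849–911.

Fan J, Samworth R, Wu Y. Ultrahigh dimensional feature selection: beyond the linear model. Journal of Machine Learning Research. 2009; 10.

Foster D, Karloff H, Thaler J. Variable selection is hard. Conference on Learning Theory. 2015.

Gao M, Aragam B. Optimality and computational barriers in variable selection under dependence. 2025. arXiv:2510.03990.

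Guo Y, Zhu Z, Fan J. Best subset selection is robust against design dependence. 2020. arXiv:2007.01478.

Gupte A, Vafa N, Vaikuntanathan V. Sparse linear regression and lattice problems. Theory of Cryptography Conference. 2024.

Impagliazzo R, Paturi R. On the complexity of k-SAT. Journal of Computer and System Sciences. 2001; 62:367–375.

Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? Journal of Computer and System Sciences. 2001; 63:512–530.

Jain P, Tewari A, Kar P. On iterative hard thresholding methods for high-dimensional M-estimation. Advances in Neural Information Processing Systems. 2014.

Kelner J, Koehler F, Meka R, Rohatgi D. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. Conference on Learning Theory. 2024.

Lecué G, Mendelson S. Sparse recovery under weak moment assumptions. Journal of the European Mathematical Society. 2017; 19:881–904.

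Lin H, Mirrokni V, Woodruff D. The condition-number barrier in sparse least squares. 2026. arXiv:2608.02588.

Natarajan B. Sparse approximate solutions to linear systems. SIAM Journal on Computing. 1995; 24:227–234.

Oliveira R. The lower tail of random quadratic forms with applications to ordinary least squares. Probability Theory and Related Fields. 2016; 166:1175–1194.

Tibshirani R. Regression shrinkage and selection via the lasso. Journal of the Royal Statistical Society, Series B. 1996; 58:267–288.

Valiant L, Vazirani V. NP is as easy as detecting unique solutions. Theoretical Computer Science. 1986; 47:85–93.

Wang H. Forward regression for ultra-high dimensional variable screening. Journal of the American Statistical Association. 2009; 104:1512–1524.

Xu C, Chen J. The sparse MLE for ultra-high-dimensional feature screening. Journal of the American Statistical Association. 2014; 109:1257–1269.

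Zhang Y, Wainwright M, Jordan M. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. Conference on Learning Theory. 2014.
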